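\documentclass[a4paper, 12pt]{article}

\usepackage[margin = 2.4cm]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[title]{appendix}
\usepackage{cite}
\usepackage[colorlinks = true, linkcolor = blue, citecolor = blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\e}{\mathrm{e}}
\DeclareMathOperator{\dist}{dist}

\title{Sharp geometric ratios for the steady-state occupancy of bounded-degree processing networks with slow growth or local homogeneity}
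\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We study the steady-state fraction of servers with at least $i$ tasks in Markovian processing networks where each task joins the shortest compatible queue. Goldsztajn and Ferragut bounded its mean from below by geometric sequences whose ratios depend on the degrees of the dispatchers. We prove a stronger lower bound for every ergodic network, based on groups of dispatchers. For networks with bounded degrees, comparable service rates and load bounded away from one, we also prove a local upper bound with constants that do not depend on the size of the network. If such networks have slow volume growth or are locally homogeneous, then the two bounds give the exact geometric ratio of the large-scale limit. This covers rings, tori and locally tree-like biregular graphs with constant rates at every subcritical load. The formula fails for certain complete trees, where the large-scale and tail limits do not commute.

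\medskip
\noindent \textit{Key words:} join the shortest queue, compatibility graph, tail decay, large-scale limit.
\end{abstract}

\section{Introduction}
\label{sec: introduction}

A large service system can rarely send every task to every server, because a task must run near its user or its data. This restriction is commonly modeled by a bipartite graph between dispatchers and single-server queues, where each dispatcher applies the Join-the-Shortest-Queue (JSQ) rule to its neighbors. Performance is summarized by the steady-state occupancy $q(i)$, the fraction of servers that hold at least $i$ tasks. Without compatibility constraints, its many-server limit at a fixed load is geometric in $i$ under random routing, doubly exponential under the Power-of-$d$ policy \cite{VDK, Mitzenmacher} and zero for $i \geq 2$ under JSQ; see the survey \cite{survey}.

Most results for constrained systems give conditions under which these limits persist \cite{MBL, BMW, WZS, RM23, RM24}, and the conditions force the degrees to diverge. Much less is known when the degrees stay bounded. Rings have been studied through approximations and numerical methods \cite{Turner, Gast}. Large deviations have been analyzed for networks of a fixed size \cite{FM, PV}, and it is known that the set of servers most likely to overload together depends on the arrival rates \cite{VP, Vvedenskaya}. These asymptotics let $i \to \infty$ first, so they do not describe the many-server limit.

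The closest earlier work is that of Goldsztajn and Ferragut \cite{GF}, whose bounds do survive this limit. They proved that $E[q(i)]$ dominates geometric sequences with ratios determined by two averages of the dispatcher degrees. Hence, the limiting occupancy cannot decay faster than geometrically if one of these averages remains bounded. They gave no matching upper bound, which leaves open what the true ratio is.

In this paper we determine that ratio for two broad families of networks. To a group $J$ of dispatchers we associate the number
\begin{equation*}
r(J) = \left(\frac{\text{arrival rate of } J}{\text{service rate available to } J}\right)^{\text{number of servers available to } J}.
\end{equation*}
We first show that, in any ergodic network, disjoint groups contribute additively to a lower bound for $E[q(i)]$. Groups of size one already improve both bounds of \cite{GF}. We then consider sequences of networks with bounded degrees, comparable service rates and load bounded away from one. If the networks have slow volume growth or are locally homogeneous, then the limiting ratio is exactly the supremum of the values of $r(J)$ reached by linearly many disjoint groups. For example, with degree $10$ and load $0.9$, the best ratio provided by \cite{GF} is about $3.5 \cdot 10^{-11}$ both for a ring and for a locally tree-like graph. We find that this is exact for the latter, whereas the true ratio for the ring is about $10^{-6}$. Without slow growth or local homogeneity the formula can fail, and we show that the only obstruction comes from servers with large \emph{mean} queue lengths at slightly higher loads.

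The main difficulty is to obtain an upper bound that has the sharp ratio and is uniform in the size of the network. We use an $\ell^p$ norm with large $p$ as a smooth proxy for the longest queue, an idea employed in \cite{VL} for wireless systems of a fixed size. We localize this norm around one server, and then its drift is controlled only when few nearby queues are long. The remaining states are handled by an inequality that bounds exponential moments by means at a higher load. Our couplings are close to those in \cite{GBL, GF, RM24}.

Section \ref{sec: model} specifies the model and Section \ref{sec: main results} contains the results and examples. Section \ref{sec: couplings} develops the couplings and the exponential moment inequality. The theorems are proved in Sections \ref{sec: lower}--\ref{sec: sequences}, and Section \ref{sec: conclusion} concludes. Auxiliary proofs are collected in Appendix \ref{app: proofs}.

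\section{Model description}
\label{sec: model}

We work with the model of \cite{GF}. A \emph{network} consists of a finite bipartite graph $G = (D, S, E)$ without isolated nodes and rate functions $\lambda : D \to (0, \infty)$ and $\mu : S \to (0, \infty)$. The neighborhood and degree of a node are denoted by $\calN(\cdot)$ and $\deg(\cdot)$. The dispatchers $d \in D$ are fed by independent Poisson streams with rates $\lambda(d)$, and each $u \in S$ is a single-server queue with independent exponential service times of rate $\mu(u)$.

A task that arrives at $d$ joins a queue chosen uniformly among the shortest ones in $\calN(d)$. We write $\pi_d(u, x)$ for the probability that it joins $u$ when the vector of queue lengths is $x \in \N^S$. The queue lengths $\bX(t, u)$ form a Markov chain $\bX$ with generator
\begin{equation*}
\calL f(x) = \sum_{(d, u) \in E} \lambda(d) \pi_d(u, x) [f(x + e_u) - f(x)] + \sum_{u \in S} \mu(u) \ind{x(u) > 0} [f(x - e_u) - f(x)],
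\end{equation*}
where the $e_u$ are the unit vectors. Rates and queue lengths evaluated at a set denote sums, e.g., $x(U) := \sum_{u \in U} x(u)$, and $|x| := x(S)$.

\begin{definition}
A \emph{group} is a nonempty set $J \subset D$. Its neighborhood, \emph{load} and \emph{ratio} are
\begin{equation*}
\calN(J) := \bigcup_{d \in J} \calN(d), \quad \rho(J) := \frac{\lambda(J)}{\mu(\calN(J))} \quad \text{and} \quad r(J) := \rho(J)^{|\calN(J)|}.
\end{equation*}
The load of the network is $\rho_G := \max_J \rho(J)$.
\end{definition}

By \cite[Theorem 2.5]{FC}, the chain $\bX$ is ergodic if $\sum_{\calN(d) \subset U} \lambda(d) < \mu(U)$ for all nonempty $U \subset S$, that is, if $\rho_G < 1$. The converse follows from Lemma \ref{lem: coupling}(b) below. Throughout the paper, $\mu_*$ and $\mu_0$ are constants such that $0 < \mu_* \leq \mu(u) \leq \mu_0$ for all $u \in S$.

Two servers are \emph{adjacent} if they have a common dispatcher. We denote the resulting graph distance on $S$ by $\dist$, and let $B(u, R) := \{v \in S : \dist(u, v) \leq R\}$.

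\subsection{Steady-state occupancy}

If $\bX$ is ergodic, then $X$ denotes a random vector with the stationary distribution, and the \emph{steady-state occupancy} is
\begin{equation*}
q(i) := \frac{1}{|S|} \sum_{u \in S} \ind{X(u) \geq i} \quad \text{for} \quad i \in \N.
\end{equation*}
We also let $X_{\min}(d) := \min\{X(u) : u \in \calN(d)\}$. The next proposition, proved in Appendix~\ref{app: proofs}, records a standard level-crossing identity and a consequence of it.

\begin{proposition}
\label{prop: balance}
If $\bX$ is ergodic, then for all $u \in S$ and $i \geq 1$,
\begin{equation}
\label{eq: server balance}
\mu(u) P(X(u) \geq i) = \sum_{d \in \calN(u)} \lambda(d) E\left[\pi_d(u, X) \ind{X_{\min}(d) \geq i - 1}\right].
\end{equation}
Moreover, if $b \geq 1$ and $w : S \to [0, \infty)$ satisfies $w(u) \leq b w(v)$ for all adjacent $u$ and $v$, then
\begin{equation}
\label{eq: weighted decay}
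\sum_{u \in S} w(u) \mu(u) P(X(u) \geq i) \leq b \rho_G \sum_{u \in S} w(u) \mu(u) P(X(u) \geq i - 1).
\end{equation}
\end{proposition}

Summing \eqref{eq: server balance} over the servers gives
\begin{equation}
\label{eq: total balance}
\sum_{u \in S} \mu(u) P(X(u) \geq i) = \sum_{d \in D} \lambda(d) P(X_{\min}(d) \geq i - 1),
\end{equation}
and iterating \eqref{eq: weighted decay} with $w \equiv 1$ and $b = 1$ shows that, for all $i, j \in \N$,
\begin{equation}
\label{eq: crude decay}
E[q(i + j)] \leq \frac{\mu_0}{\mu_*} \rho_G^j E[q(i)] \quad \text{and} \quad \frac{1}{|S|} \sum_{u \in S} E[X(u)] \leq \frac{\mu_0}{\mu_* (1 - \rho_G)}.
\end{equation}

\section{Main results}
\label{sec: main results}

Fix $0 < \lambda_0 \leq \min_d \lambda(d)$ and let $\rho_0 := \lambda_0 / \mu_0$. The flexibility metrics of \cite{GF} are
\begin{equation*}
\alpha_G := \frac{1}{|S|} \sum_{u \in S} \min_{d \in \calN(u)} \deg(d) \quad \text{and} \quad \beta_G := \frac{1}{|D|} \sum_{d \in D} \deg(d).
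\end{equation*}
Theorems 1 and 2 of that paper state that, for ergodic networks and $i \geq 1 / \rho_0$,
\begin{equation}
\label{eq: earlier bounds}
E[q(i)] \geq \max\left\{\frac{(\rho_0 / \alpha_G)^{\alpha_G i}}{\alpha_G},\ \frac{\rho_0}{\beta_G(\beta_G + 1) + \rho_0} \frac{[\rho_0 / (\beta_G + 1)]^{(\beta_G + 1) i}}{\beta_G + 1}\right\}.
\end{equation}
Our first result strengthens both bounds and removes the restriction on $i$.

\begin{theorem}
\label{the: lower}
If $\bX$ is ergodic and $\calJ$ is a family of pairwise disjoint groups, then
\begin{equation}
\label{eq: group bound}
E[q(i)] \geq \frac{\mu_*}{\mu_0 |S|} \sum_{J \in \calJ} \rho(J) r(J)^{i - 1} \quad \text{for all} \quad i \geq 1.
\end{equation}
Further, let $\kappa := \min\{\alpha_G, \beta_G\}$, $k := \lfloor \kappa \rfloor$ and $f_i(x) := (\rho_0 / x)^{(i - 1) x + 1}$. Then for all $i \geq 1$,
\begin{equation}
\label{eq: degree bound}
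E[q(i)] \geq \frac{1}{|S|} \sum_{d \in D} f_i(\deg(d)) \geq \frac{(k + 1 - \kappa) f_i(k) + (\kappa - k) f_i(k + 1)}{\kappa} \geq \frac{f_i(\kappa)}{\kappa}.
\end{equation}
\end{theorem}

The proof is given in Section \ref{sec: lower}. Note that the neighborhoods of the groups may overlap. The last expression in \eqref{eq: degree bound} dominates \eqref{eq: earlier bounds}, because $f_i(x)$ is decreasing and at least $(\rho_0 / x)^{xi}$ for $x \geq \kappa$. The preceding expression has the ratio $(\rho_0 / k)^k$, so the arguments $\alpha_G$ and $\beta_G + 1$ in the ratios of \eqref{eq: earlier bounds} are lowered to $\lfloor \alpha_G \rfloor$ and $\lfloor \beta_G \rfloor$.

The upper bounds concern the following class of networks.

\begin{definition}
Given $\Delta \geq 1$, $\rho \in (0, 1)$ and $0 < \mu_* \leq \mu_0$, the class $\calC = \calC(\Delta, \rho, \mu_*, \mu_0)$ consists of the networks with $\rho_G \leq \rho$, service rates in $[\mu_*, \mu_0]$ and all dispatcher and server degrees at most $\Delta$. For such a network and $0 < a < 1 / \rho$, we let $m_a(u)$ be the stationary mean queue length of $u$ when all the arrival rates are multiplied by $a$.
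\end{definition}

\begin{theorem}
\label{the: upper}
Fix a class $\calC$ and constants $1 < a < 1 / \rho$ and $0 < s_0 < s < 1$. There exist $R, C \geq 1$, depending only on $\calC$, $a$, $s_0$ and $s$, with the following property. If $u$ is a server of a network in $\calC$ and $r(J) \leq s_0$ for all groups with $\calN(J) \subset B(u, R)$, then
\begin{equation*}
P(X(u) \geq i) \leq C s^{i - M} \quad \text{for all} \quad i \in \N, \quad \text{where} \quad M := \max_{v \in B(u, R)} m_a(v).
\end{equation*}
\end{theorem}

This theorem is proved in Section \ref{sec: upper}. It says that, beyond the level of the nearby means, the tail of a queue is controlled by the groups within a bounded distance, however large the network is.

We now consider a sequence of networks $G_n = (D_n, S_n, E_n)$ in a fixed class $\calC$, with steady-state occupancies $q_n$, and we write $\bar{q}(i) := \limsup_{n \to \infty} E[q_n(i)]$.

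\begin{definition}
Let $\nu_n(s)$ be the maximum number of pairwise disjoint groups of $G_n$ with $r(J) \geq s$. With the convention $\sup \emptyset = 0$, the \emph{bottleneck ratio} of the sequence is
\begin{equation*}
r^* := \sup\left\{s \in (0, 1) : \limsup_{n \to \infty} \frac{\nu_n(s)}{|S_n|} > 0\right\}.
\end{equation*}
\end{definition}

For $R \geq 1$, the \emph{$R$-neighborhood} of $u$ is the network formed by the servers in $B(u, R)$ and the dispatchers with $\calN(d) \subset B(u, R)$, rooted at $u$. Isomorphisms between $R$-neighborhoods are required to preserve the root and the rates.

\begin{theorem}
\label{the: exact}
Suppose that a sequence of networks in $\calC$ has one of the following properties.
\begin{enumerate}
\item[(a)] \emph{Slow growth.} There exist $K \geq 1$ and $1 \leq \zeta < 1 / \rho$ such that $|B(u, R)| \leq K \zeta^R$ for all $n$, $u \in S_n$ and $R \in \N$.
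\item[(b)] \emph{Local homogeneity.} There exists $\eta > 0$ such that, for each $R \geq 1$, all but $o(|S_n|)$ servers have an $R$-neighborhood isomorphic to those of at least $\eta |S_n|$ servers.
\end{enumerate}
Then
\begin{equation*}
\lim_{i \to \infty} \bar{q}(i)^{1 / i} = r^*.
\end{equation*}
\end{theorem}

Property (a) holds at every load $\rho < 1$ when the balls have uniformly subexponential growth, as in tori of a fixed dimension, and it requires no symmetry. Property (b) holds for all networks whose automorphisms act transitively on the servers, and it allows for expanders. The computations behind the next two examples are in Appendix \ref{app: proofs}.

\begin{example}
\label{ex: ring}
Let $D_n = S_n = \mathbb{Z} / n \mathbb{Z}$ and $\calN(d) = \{d, \dots, d + k - 1\}$, with $\lambda \equiv \rho < 1$ and $\mu \equiv 1$. These rings have slow growth, and
\begin{equation*}
\lim_{i \to \infty} \bar{q}(i)^{1 / i} = \max_{m \geq 1} \left(\frac{m \rho}{m + k - 1}\right)^{m + k - 1} \geq \left(\frac{\rho}{2}\right)^{2k}.
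\end{equation*}
The ratio obtained from \eqref{eq: earlier bounds} is $(\rho / k)^k$, which corresponds to $m = 1$. For fixed $\rho$, the true decay exponent is therefore of order $k$ rather than $k \log k$.
\end{example}

\begin{example}
\label{ex: tree-like}
Suppose that dispatchers have degree $k \geq 2$ and servers have degree $\ell \geq 2$, with $(k, \ell) \neq (2, 2)$, $\lambda \equiv k \rho / \ell$ and $\mu \equiv 1$. Assume that $G_n$ has $o(|S_n|)$ cycles of each fixed length, as is the case for graphs of diverging girth and for typical random biregular graphs. The sequence is locally homogeneous, and for every $\rho < 1$,
\begin{equation*}
\lim_{i \to \infty} \bar{q}(i)^{1 / i} = \left(\frac{\rho}{\ell}\right)^k.
\end{equation*}
This is the ratio $(\rho_0 / k)^k$ in \eqref{eq: degree bound}. If $\ell = k \geq 3$, then these networks have the same rates and flexibility metrics as the rings above, so the metrics do not determine the limiting ratio.
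\end{example}

For an arbitrary sequence in $\calC$ we need a second quantity. For $0 < a < 1 / \rho$, let
\begin{equation*}
h_a(j) := \limsup_{n \to \infty} \frac{|\{u \in S_n : m_a(u) \geq j\}|}{|S_n|} \quad \text{and} \quad \sigma(a) := \limsup_{j \to \infty} h_a(j)^{1 / j}.
\end{equation*}
Thus, $\sigma(a)$ is the geometric ratio of the empirical distribution of the mean queue lengths. It is nondecreasing in $a$ by Lemma \ref{lem: coupling} below.

\begin{theorem}
\label{the: general}
Every sequence of networks in $\calC$ satisfies
\begin{equation*}
\max\{r^*, \sigma(1)\} \leq \limsup_{i \to \infty} \bar{q}(i)^{1 / i} \leq \max\Big\{r^*, \lim_{a \downarrow 1} \sigma(a)\Big\}.
\end{equation*}
If all the arrival rates are multiplied by a common factor in $(0, 1 / \rho)$, then the two bounds coincide for all but countably many values of this factor.
\end{theorem}

Theorems \ref{the: exact} and \ref{the: general} are proved in Section \ref{sec: sequences}. The following proposition, proved in Appendix~\ref{app: proofs}, shows that $\sigma$ cannot be dropped from the upper bound.

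\begin{proposition}
\label{prop: trees}
Fix an integer $b \geq 26$. Let the servers and dispatchers of $G_n$ be the vertices and edges, respectively, of the complete $b$-ary tree of height $n \geq 1$, with $\lambda \equiv \rho := 10 / b$ and $\mu \equiv 1$. Then $r^* = 25 / b^2 < 1 / b$ and
\begin{equation*}
\lim_{i \to \infty} E[q_n(i)]^{1 / i} = \frac{25}{b^2} \quad \text{for all } n, \quad \text{whereas} \quad \liminf_{n \to \infty} E[q_n(i)] \geq \frac{1}{2 b^i} \quad \text{for all } i.
\end{equation*}
\end{proposition}

Hence, the limits in $n$ and $i$ do not commute, and the tail of the large-scale limit can be heavier than that of every network in the sequence. Since $|B(u, R)| \leq 2 b^R$ for these trees, the condition $\zeta \rho < 1$ in Theorem \ref{the: exact} cannot be relaxed to $\zeta \rho \leq 10$. The proof iterates, level by level, the saturation mechanism that was identified in \cite{GBL} for servers of diverging degree. A related failure of greedy allocation on irregular graphs, in the balls-into-bins setting, appears in \cite{BPSS}.

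\section{Monotone couplings}
\label{sec: couplings}

We construct $\bX$ from the arrival streams and independent Poisson processes of potential departures with rates $\mu(u)$; a potential departure at $u$ replaces $x(u)$ by $(x(u) - 1)^+$. Each arrival at $d$ carries an independent and uniformly random ordering of $\calN(d)$, and joins the first shortest queue in that ordering. The next lemma is in the spirit of the couplings in \cite{GBL, RM24} and \cite[Proposition 1]{GF}, and is proved in Appendix \ref{app: proofs}.

\begin{lemma}
\label{lem: coupling}
The following properties hold for all $t \geq 0$ along every sample path.
\begin{enumerate}
\item[(a)] If $\bX_1$ and $\bX_2$ are driven by the same events and $\bX_1(0) \leq \bX_2(0)$ coordinatewise, then $\bX_1(t) \leq \bX_2(t)$ and $|\bX_2(t)| - |\bX_1(t)|$ is nonincreasing. The first conclusion remains true if $\bX_1$ ignores some arrivals or has additional potential departures.
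\item[(b)] Let $J$ be a group, and let $\bY$ be an initially empty single-server queue driven by the arrivals of $J$ and the potential departures of $\calN(J)$. Then $\bX(t, \calN(J)) \geq \bY(t)$. This holds for any policy that assigns each task to a compatible server upon arrival.
\end{enumerate}
\end{lemma}

By (a), a process that starts empty is stochastically increasing in time and dominated by $X$. Also, $X$ decreases stochastically when arrival rates are lowered, service rates are raised or dispatchers are deleted. In particular, let $X^J$ have the stationary distribution of the network where only the dispatchers in $J \subset D$ are kept and the servers outside $\calN(J)$ are empty. Then $X^J$ is stochastically dominated by $X$.

The jump rates are bounded and $|\bX(t)| - |\bX(0)|$ is at most a Poisson random variable. Therefore, Dynkin's formula applies to functions with at most exponential growth in $|x|$ when the initial state is deterministic, and we use this without further comment.

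The next inequality is the key to our size-independent estimates. Its proof uses a semigroup interpolation, as is customary for concentration inequalities \cite{Joulin, RV}. Here the interpolation runs along the semigroup of a more heavily loaded network, which absorbs all the second-order terms.

\begin{proposition}
\label{prop: exponential moments}
Suppose that $1 < a < 1 / \rho_G$ and $\bX(0) = 0$. Then
\begin{equation*}
E\big[a^{\bX(t, U)}\big] \leq \prod_{u \in U} a^{m_a(u)} \quad \text{for all} \quad U \subset S \quad \text{and} \quad t \geq 0.
\end{equation*}
\end{proposition}

\begin{proof}
Let $\bX_a$ be the process with arrival rates $a \lambda$ and let $\calL_a$ be its generator. Define
\begin{equation*}
\theta := \frac{1 - 1 / a}{\log a} \quad \text{and} \quad \psi_t(x) := E[\bX_a(\theta t, U) \mid \bX_a(0) = x],
\end{equation*}
so that $\partial_t \psi_t = \theta \calL_a \psi_t$. Lemma \ref{lem: coupling}(a) gives $0 \leq \psi_t(x + e_v) - \psi_t(x) \leq 1$ for all $x$ and $v$. By convexity,
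\begin{equation*}
a^z - 1 \leq (1 - 1 / a) a z \quad \text{and} \quad a^{-z} - 1 \leq -(1 - 1 / a) z \quad \text{for all} \quad z \in [0, 1].
\end{equation*}
We apply the first inequality to the arrival terms of $\calL$ and the second to the departure terms. The probabilities $\pi_d(v, x)$ are the same for $\calL$ and $\calL_a$, so we obtain
\begin{equation*}
\calL a^{\psi_t} \leq (1 - 1 / a) a^{\psi_t} \calL_a \psi_t = \partial_t a^{\psi_t}.
\end{equation*}
By Dynkin's formula, $\tau \mapsto E[a^{\psi_{t - \tau}(\bX(\tau))}]$ is nonincreasing on $[0, t]$. Comparing the endpoints yields $E[a^{\bX(t, U)}] \leq a^{\psi_t(0)}$. Finally, $\psi_t(0) \leq \sum_{u \in U} m_a(u)$ because $\bX_a$ is dominated by its stationary distribution when it starts empty.
\end{proof}

\section{Proof of Theorem \ref{the: lower}}
\label{sec: lower}

Fix a group $J$ and $i \geq 1$. Lemma \ref{lem: coupling}(b) implies that $P(|X^J| \geq j) \geq \rho(J)^j$ for all $j \in \N$. If $|X^J| \geq (i - 1)|\calN(J)| + 1$, then some server has at least $i$ tasks. Hence, \eqref{eq: total balance} applied to the network formed by $J$ and $\calN(J)$ gives
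\begin{equation*}
\sum_{d \in J} \lambda(d) P\left(X^J_{\min}(d) \geq i - 1\right) = \sum_{u \in \calN(J)} \mu(u) P\left(X^J(u) \geq i\right) \geq \mu_* \rho(J) r(J)^{i - 1}.
\end{equation*}
The left-hand side is a sum over dispatchers, so it can be added over disjoint groups even if they share servers. Since $X$ dominates each $X^J$, identity \eqref{eq: total balance} for the whole network yields
\begin{equation*}
\mu_0 |S| E[q(i)] \geq \sum_{J \in \calJ} \sum_{d \in J} \lambda(d) P(X_{\min}(d) \geq i - 1) \geq \mu_* \sum_{J \in \calJ} \rho(J) r(J)^{i - 1},
\end{equation*}
which is \eqref{eq: group bound}.

For \eqref{eq: degree bound}, replace the rates by the constants $\lambda_0$ and $\mu_0$. This does not increase $E[q(i)]$ or the load of any group, and in particular $k_0 := \min_d \deg(d) > \rho_0$. The first inequality in \eqref{eq: degree bound} is then \eqref{eq: group bound} for the family of all singletons, with $\mu_* = \mu_0$.

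Let $j := i - 1$ and $x \geq \rho_0$. We have
\begin{equation*}
\frac{f_i'(x)}{f_i(x)} = -\left(j \log \frac{x}{\rho_0} + j + \frac{1}{x}\right) < 0 \quad \text{and} \quad \frac{f_i''(x)}{f_i(x)} \geq \left(j + \frac{1}{x}\right)^2 - \frac{j}{x} + \frac{1}{x^2} > 0.
\end{equation*}
Let $F$ be the piecewise linear function on $[k_0, \infty)$ that agrees with $f_i$ at the integers. Then $F \geq f_i$, and $F$ is positive, decreasing and convex. Products of such functions are convex, so $F(x) / x$ is convex too. Keeping one dispatcher of minimum degree for each server and using Jensen's inequality, we get
\begin{equation*}
\sum_{d \in D} F(\deg(d)) = \sum_{u \in S} \sum_{d \in \calN(u)} \frac{F(\deg(d))}{\deg(d)} \geq |S| \frac{F(\alpha_G)}{\alpha_G}.
\end{equation*}
Jensen's inequality and $\beta_G |D| = |E| \geq |S|$ also give
\begin{equation*}
\sum_{d \in D} F(\deg(d)) \geq |D| F(\beta_G) \geq |S| \frac{F(\beta_G)}{\beta_G}.
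\end{equation*}
The third expression in \eqref{eq: degree bound} equals $F(\kappa) / \kappa$, so Theorem \ref{the: lower} follows.

\section{Proof of Theorem \ref{the: upper}}
\label{sec: upper}

Every network in $\calC$ satisfies
\begin{equation}
\label{eq: class bounds}
\lambda(d) \leq \Delta \mu_0, \quad \lambda(\calN(v)) \leq \Lambda := \Delta^2 \mu_0 \quad \text{and} \quad |B(v, R)| \leq \Delta^{2R}
\end{equation}
for all $d \in D$, $v \in S$ and $R \in \N$, where the first bound follows from $\rho(\{d\}) < 1$. In this section $\gamma := \log(1 / s)$, and all constants depend only on $\calC$, $a$, $s_0$ and $s$.

We begin with a deterministic inequality that explains the form of $r(J)$. The vector $g$ will later be the gradient of a smooth proxy for the longest queue.

\begin{lemma}
\label{lem: hamiltonian}
There exist constants $\delta \in (0, 1)$ and $c > 0$ with the following property. Let $B \subset S$ be such that $r(J) \leq s_0$ whenever $\calN(J) \subset B$. If $g : S \to [0, \infty)$ vanishes outside $B$ and $|g| := \sum_v g(v) \leq 1 + \delta$, then
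\begin{equation*}
H(g) := \sum_{d \in D} \lambda(d) \left[\e^{(1 + \delta) \gamma \min_{v \in \calN(d)} g(v)} - 1\right] + \sum_{v \in S} \mu(v) \left[\e^{-\gamma g(v)} - 1\right] \leq -c |g|.
\end{equation*}
\end{lemma}

\begin{proof}
Choose $\tau \in (0, 1)$ with $s_0^\tau < s$, and then $\delta \in (0, 1)$ so small that
\begin{equation*}
s_0^\tau \leq s^{(1 + \delta)^2} \quad \text{and} \quad c_0 := 1 - (1 + \delta) \rho^{1 - \tau} > 0.
\end{equation*}
We may assume that $z := |g| > 0$. Suppose first that $g = (z / k) \mathbf{1}_U$ for a set $U \subset B$ of size $k$, and let $J := \{d : \calN(d) \subset U\}$. If $J$ is nonempty, then $\lambda(J) / \mu(U) \leq \rho(J) \leq \min\{\rho, s_0^{1 / k}\}$ because $|\calN(J)| \leq k$. In any case,
\begin{equation*}
\lambda(J) \leq \rho^{1 - \tau} s_0^{\tau / k} \mu(U).
\end{equation*}
Let $t := \gamma z / k \leq 2 \gamma$. The concavity of $t \mapsto 1 - \e^{-t}$ and the choice of $\delta$ give
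\begin{equation*}
\e^{(1 + \delta) t} - 1 \leq (1 + \delta) \e^{(1 + \delta) t} (1 - \e^{-t}) \quad \text{and} \quad \e^{(1 + \delta) t} \leq s^{-(1 + \delta)^2 / k} \leq s_0^{-\tau / k}.
\end{equation*}
Since $\mu(U) \geq k \mu_*$ and $1 - \e^{-t} \geq t \e^{-2 \gamma}$, we conclude that
\begin{equation*}
H(g) = \lambda(J) \left[\e^{(1 + \delta) t} - 1\right] - \mu(U) (1 - \e^{-t}) \leq -c_0 \mu(U) (1 - \e^{-t}) \leq -c z,
\end{equation*}
where $c := c_0 \mu_* \gamma \e^{-2 \gamma}$.

For a general $g$, list the elements of $B$ as $v_1, \dots, v_\ell$ in nonincreasing order of $g$, and set $g(v_{\ell + 1}) := 0$. Then $g = \sum_k \omega_k g_k$, where
\begin{equation*}
g_k := \frac{z}{k} \mathbf{1}_{\{v_1, \dots, v_k\}} \quad \text{and} \quad \omega_k := \frac{k [g(v_k) - g(v_{k + 1})]}{z}.
\end{equation*}
The weights $\omega_k$ are nonnegative and add up to one. The supports of the $g_k$ are nested, so all the $g_k$ attain their minimum over $\calN(d)$ at a common server, and $\min_{\calN(d)} g = \sum_k \omega_k \min_{\calN(d)} g_k$. By convexity of the exponential, $H(g) \leq \sum_k \omega_k H(g_k) \leq -c z$.
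\end{proof}

Let $A := \max\{1, \gamma / \log a\}$. We choose integers $p \geq 3$ and $R \geq 1$, in this order, such that
\begin{equation}
\label{eq: choice of p and R}
A^{1 / (p - 1)} \leq 1 + \delta \quad \text{and} \quad \Lambda \e^\gamma A^{p - 1} (1 + \delta)^{-R} \leq \frac{c}{3A}.
\end{equation}
Fix $u$ and $M$ as in the theorem and write $B := B(u, R)$. For $x \in \mathbb{R}^S$ and $v \in B$, define
\begin{equation*}
y(v) := (x(v) - M)^+ \quad \text{and} \quad w(v) := (1 + \delta)^{-\dist(u, v)},
\end{equation*}
and let $y$ and $w$ vanish outside $B$. Our Lyapunov function is
\begin{equation*}
V(x) := \e^{\gamma \phi(x)}, \quad \text{where} \quad \phi(x) := \bigg[\sum_{v \in B} w(v) y(v)^p\bigg]^{1 / p}.
\end{equation*}

\begin{lemma}
\label{lem: drift}
There exists a constant $C_0$ such that, for all $x \in \N^S$,
\begin{equation*}
\calL V(x) \leq -\frac{c}{3A} V(x) + C_0 a^{|y|}.
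\end{equation*}
\end{lemma}

\begin{proof}
The function $\phi$ is $1$-Lipschitz in each coordinate and twice continuously differentiable on $\{\phi > 0\}$. On this set,
\begin{equation*}
g(v) := \partial_v \phi = w(v) \left[\frac{y(v)}{\phi}\right]^{p - 1} \quad \text{and} \quad \partial_v^2 \phi = \frac{p - 1}{\phi} w(v) \left[\frac{y(v)}{\phi}\right]^{p - 2} \left[1 - \frac{w(v) y(v)^p}{\phi^p}\right].
\end{equation*}
As $w(v) \leq 1$ and $w(v) y(v)^p \leq \phi^p$, we have $0 \leq g(v) \leq 1$ and $0 \leq \partial_v^2 \phi \leq p / \phi$. If $\phi(x) \geq 2$, then Taylor's theorem gives $|\phi(x \pm e_v) - \phi(x) \mp g(v)| \leq p / \phi(x)$. Note that $g(v) = 0$ if $x(v) = 0$ or $v \notin B$, and that the jumps within $B$ have total rate at most $(\Lambda + \mu_0) \Delta^{2R}$. Thus, for $\phi(x) \geq 2$,
\begin{equation}
\label{eq: first order drift}
\frac{\calL V(x)}{V(x)} \leq \sum_{(d, v) \in E} \lambda(d) \pi_d(v, x) \left[\e^{\gamma g(v)} - 1\right] + \sum_{v \in S} \mu(v) \left[\e^{-\gamma g(v)} - 1\right] + \frac{C_1}{\phi(x)},
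\end{equation}
where $C_1 := p \gamma \e^\gamma (\Lambda + \mu_0) \Delta^{2R}$.

Suppose that $\pi_d(v, x) > 0$ and $\dist(u, v) < R$. Every $v' \in \calN(d)$ then belongs to $B$ and satisfies $y(v) \leq y(v')$ and $w(v) \leq (1 + \delta) w(v')$. Hence, $g(v) \leq (1 + \delta) \min_{\calN(d)} g$. The same inequality is trivial if $\dist(u, v) > R$. For the servers at distance $R$ we use $\e^{\gamma g(v)} - 1 \leq \e^\gamma g(v)$. It follows from \eqref{eq: first order drift} that
\begin{equation}
\label{eq: drift with boundary}
\frac{\calL V(x)}{V(x)} \leq H(g) + \Lambda \e^\gamma \sum_{\dist(u, v) = R} g(v) + \frac{C_1}{\phi(x)}.
\end{equation}

Let $\phi_0 := \max\{2, 3 A C_1 / c\}$, and assume first that $\phi(x) \geq \phi_0$ and $|y| \leq A \phi(x)$. By H\"older's inequality,
\begin{equation*}
\sum_{v} w(v) y(v)^{p - 1} \leq \bigg[\sum_v w(v) y(v)\bigg]^{\frac{1}{p - 1}} \bigg[\sum_v w(v) y(v)^p\bigg]^{\frac{p - 2}{p - 1}} \leq A^{\frac{1}{p - 1}} \phi(x)^{p - 1},
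\end{equation*}
so $|g| \leq 1 + \delta$. Moreover, $1 = \sum_v g(v) y(v) / \phi(x) \leq A |g|$. Lemma \ref{lem: hamiltonian} now gives $H(g) \leq -c / A$. In addition,
\begin{equation*}
\sum_{\dist(u, v) = R} g(v) \leq (1 + \delta)^{-R} \left[\frac{|y|}{\phi(x)}\right]^{p - 1} \leq (1 + \delta)^{-R} A^{p - 1}.
\end{equation*}
By \eqref{eq: choice of p and R} and the choice of $\phi_0$, each of the last two terms in \eqref{eq: drift with boundary} is at most $c / (3A)$. Therefore, $\calL V(x) \leq -c V(x) / (3A)$ in this case.

Otherwise, $\phi(x) < \phi_0$ or $\gamma \phi(x) < \gamma |y| / A \leq |y| \log a$. Either way, $V(x) \leq \e^{\gamma \phi_0} a^{|y|}$. Since $\calL V \leq \Lambda \Delta^{2R} \e^\gamma V$ everywhere, the lemma holds with $C_0 := [\Lambda \Delta^{2R} \e^\gamma + c / (3A)] \e^{\gamma \phi_0}$.
\end{proof}

Now let $\bX(0) = 0$. Considering the set of servers in $B$ with $x(v) > M$, we see that
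\begin{equation*}
a^{|y|} \leq \sum_{U \subset B} a^{x(U) - M |U|}.
\end{equation*}
At $x = \bX(t)$, each summand has mean at most one by Proposition \ref{prop: exponential moments} and the definition of $M$. Lemma \ref{lem: drift} and Dynkin's formula imply that
\begin{equation*}
\frac{d}{dt} E[V(\bX(t))] \leq -\frac{c}{3A} E[V(\bX(t))] + C_0 2^{\Delta^{2R}}.
\end{equation*}
As $V(0) = 1$, we obtain $E[V(\bX(t))] \leq C := 1 + 3 A C_0 2^{\Delta^{2R}} / c$ for all $t$. Finally, $w(u) = 1$ gives $V(x) \geq s^{M - x(u)}$, and thus $P(\bX(t, u) \geq i) \leq C s^{i - M}$ by Markov's inequality. Letting $t \to \infty$ proves Theorem \ref{the: upper}.

\section{Proofs of Theorems \ref{the: exact} and \ref{the: general}}
\label{sec: sequences}

We prove Theorem \ref{the: general} first. For networks in $\calC$ we have $r(J) \leq \rho^{|\calN(J)|}$, and therefore
\begin{equation}
\label{eq: size of bottlenecks}
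r(J) \geq s \quad \text{implies} \quad |\calN(J)| \leq K_s := \frac{\log s}{\log \rho}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{the: general}]
Since $\rho(J) \geq r(J)$, Theorem \ref{the: lower} gives $E[q_n(i)] \geq \mu_* \nu_n(s) s^i / (\mu_0 |S_n|)$. If $0 < s < r^*$, then $\bar{q}(i)$ is at least a positive multiple of $s^i$. Hence,
\begin{equation}
\label{eq: liminf bound}
\liminf_{i \to \infty} \bar{q}(i)^{1 / i} \geq r^*.
\end{equation}
If $m_1(u) \geq j \geq 1$, then $E[(X(u) - j + 1)^+] \geq 1$. Averaging over $u$ and using \eqref{eq: crude decay}, we get
\begin{equation*}
\frac{|\{u \in S_n : m_1(u) \geq j\}|}{|S_n|} \leq \sum_{i \geq j} E[q_n(i)] \leq \frac{\mu_0}{\mu_* (1 - \rho)} E[q_n(j)].
\end{equation*}
This shows that $\sigma(1) \leq \limsup_i \bar{q}(i)^{1 / i}$ and completes the lower bound.

For the upper bound, fix $1 < a < 1 / \rho$. There is nothing to prove for this $a$ if $\max\{r^*, \sigma(a)\} = 1$. Otherwise, take $\max\{r^*, \sigma(a)\} < s_0 < s < 1$ and let $R$ and $C$ be as in Theorem \ref{the: upper}. Choose $\nu_n(s_0)$ disjoint groups with ratios at least $s_0$, and let $W_n$ be the union of their neighborhoods. By \eqref{eq: size of bottlenecks} and $s_0 > r^*$, we have $|W_n| \leq K_{s_0} \nu_n(s_0) = o(|S_n|)$.

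By maximality, each group with $r(J) \geq s_0$ shares a dispatcher with a chosen group, so $\calN(J)$ meets $W_n$. Theorem \ref{the: upper} thus applies to every $u$ with $B(u, R) \cap W_n = \emptyset$, which excludes at most $\Delta^{2R} |W_n| = o(|S_n|)$ servers. For every such $u$,
\begin{equation*}
P(X(u) \geq i) \leq C \sum_{v \in B(u, R)} s^{(i - m_a(v))^+} \leq C \sum_{v \in B(u, R)} \sum_{j = 0}^i s^{i - j - 1} \ind{m_a(v) \geq j}.
\end{equation*}
The second inequality follows by considering the term $j = \min\{i, \lfloor m_a(v) \rfloor\}$. Each $v$ lies in at most $\Delta^{2R}$ of the balls, so averaging over $u$ and letting $n \to \infty$ gives
\begin{equation*}
\bar{q}(i) \leq C \Delta^{2R} \sum_{j = 0}^i s^{i - j - 1} h_a(j).
\end{equation*}
The sequence $s^{-j} h_a(j)$ is bounded because $s > \sigma(a)$. Consequently, $\bar{q}(i) = O(i s^i)$, and the upper bound follows by letting $s \downarrow \max\{r^*, \sigma(a)\}$ and then $a \downarrow 1$.

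Multiplying the arrival rates by $t$ turns $\sigma(a)$ into $\sigma(at)$. The last claim of the theorem holds because a monotone function has at most countably many discontinuities.
\end{proof}

To deduce Theorem \ref{the: exact}, we need the mean queue lengths to be determined locally on average. The next lemma is proved in Appendix \ref{app: proofs}, following the idea of size-independent mixing bounds from \cite{RM24}.

\begin{lemma}
\label{lem: locality}
Fix a class $\calC$ and $0 < a < 1 / \rho$. Let $m_a^R(u) \leq m_a(u)$ be the value of $m_a(u)$ computed within the $R$-neighborhood of $u$. There exist $\varepsilon(R) \to 0$ as $R \to \infty$ such that
\begin{equation*}
\frac{1}{|S|} \sum_{u \in S} \left[m_a(u) - m_a^R(u)\right] \leq \varepsilon(R) \quad \text{for all networks in } \calC.
\end{equation*}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{the: exact}]
By \eqref{eq: liminf bound} and Theorem \ref{the: general}, it suffices to find $a > 1$ with $\sigma(a) = 0$.

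Assume (a), and choose $a > 1$ and $b > \zeta$ such that $a b \rho < 1$. For a fixed server $u$, the weights $w(v) := b^{-\dist(u, v)}$ add up to at most $K / (1 - \zeta / b)$. Iterating \eqref{eq: weighted decay} for the network with arrival rates $a \lambda$ and summing over $i$, we obtain
\begin{equation*}
m_a(u) \leq \frac{\mu_0 K}{\mu_* (1 - \zeta / b)(1 - a b \rho)}.
\end{equation*}
Hence, $h_a(j) = 0$ for all large $j$.

Assume (b), and fix any $1 < a < 1 / \rho$. By \eqref{eq: crude decay}, the average of $m_a$ over $S_n$ is at most $L := \mu_0 / [\mu_* (1 - a \rho)]$, and so is the average of $m_a^R$. Servers with isomorphic $R$-neighborhoods have the same value of $m_a^R$. Thus, $m_a^R(u) \leq L / \eta$ for all but $o(|S_n|)$ servers. Lemma \ref{lem: locality} and Markov's inequality then give $h_a(j) \leq \varepsilon(R)$ for all $j \geq L / \eta + 1$. Since $R$ is arbitrary, $h_a(j) = 0$ for these $j$.
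\end{proof}

\begin{remark}
Under the hypotheses of Theorem \ref{the: exact}, no policy that assigns tasks to compatible servers upon arrival has a smaller limiting ratio than JSQ. Indeed, consider $\nu_n(s)$ disjoint groups with ratios at least $s$. Each server is in the neighborhood of at most $\Delta$ of them. By \eqref{eq: size of bottlenecks}, a greedy selection retains at least $\nu_n(s) / (\Delta K_s)$ groups with disjoint neighborhoods. Lemma \ref{lem: coupling}(b) then shows that, for any such policy, the long-run mean fraction of servers with at least $i$ tasks is at least $\nu_n(s) s^i / (\Delta K_s |S_n|)$.
\end{remark}

\section{Conclusion}
\label{sec: conclusion}

The geometric lower bounds of \cite{GF} extend from single dispatchers to groups, and the contributions of disjoint groups add up. For networks with bounded degrees, comparable service rates and load bounded away from one, the resulting ratio is exact in the large-scale limit under slow growth or local homogeneity. Without the last two properties, servers with large mean queue lengths can create a heavier tail, and we do not have an expression for their ratio $\sigma$ in terms of the graph. We have also not determined the subexponential factors or obtained matching upper bounds for unbounded degrees.

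\begin{appendices}

\section{Additional proofs}
\label{app: proofs}

\begin{proof}[Proof of Proposition \ref{prop: balance}]
In steady state, the queue at $u$ jumps from $j$ to $j + 1$ as often as it jumps from $j + 1$ to $j$. Thus,
\begin{equation*}
\mu(u) P(X(u) = j + 1) = \sum_{d \in \calN(u)} \lambda(d) E\left[\pi_d(u, X) \ind{X(u) = j}\right].
\end{equation*}
Since $X(u) = X_{\min}(d)$ whenever $\pi_d(u, X) > 0$, summing over $j \geq i - 1$ gives \eqref{eq: server balance}.

Let $z(v) := w(v) P(X(v) \geq i - 1)$. By \eqref{eq: server balance}, the left-hand side of \eqref{eq: weighted decay} is at most
\begin{equation*}
\sum_{d \in D} \lambda(d) P(X_{\min}(d) \geq i - 1) \max_{v \in \calN(d)} w(v) \leq b \sum_{d \in D} \lambda(d) \min_{v \in \calN(d)} z(v).
\end{equation*}
With $U_t := \{v : z(v) > t\}$, the last sum equals
\begin{equation*}
\int_0^\infty \sum_{\calN(d) \subset U_t} \lambda(d) \, dt \leq \rho_G \int_0^\infty \mu(U_t) \, dt = \rho_G \sum_{v \in S} \mu(v) z(v). \qedhere
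\end{equation*}
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: coupling}]
For (a), let $x_1 \leq x_2$ be the states just before an event. Potential departures clearly preserve the order, and so do the events that only add a task to $\bX_2$ or only remove one from $\bX_1$. Suppose that a common arrival joins $u$ in $\bX_1$ and $v \neq u$ in $\bX_2$. The order can only be violated if $x_1(u) = x_2(u)$. In that case,
\begin{equation*}
x_1(u) \leq x_1(v) \leq x_2(v) \leq x_2(u) = x_1(u),
\end{equation*}
so $u$ and $v$ are shortest queues in both systems. The common ordering would have to place each of them before the other, which is impossible. Finally, a common arrival raises both totals by one, and a common potential departure that lowers $|x_1|$ also lowers $|x_2|$.

For (b), an arrival at $J$ raises both sides by one, and other arrivals do not lower the left-hand side. A potential departure in $\calN(J)$ lowers the left-hand side by at most one, and lowers $\bY$ by one unless $\bY$ is zero.
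\end{proof}

\begin{proof}[Proof of Lemma \ref{lem: locality}]
Replacing $\lambda$ by $a \lambda$ and $\rho$ by $a \rho$, we may assume that $a = 1$. Let $\bX(0) = 0$ and define
\begin{equation*}
z_i(t) := \sum_{u \in S} \left[P(X(u) \geq i) - P(\bX(t, u) \geq i)\right] \quad \text{and} \quad Q_i(t) := \sum_{u \in S} E\left[(\bX(t, u) - i + 1)^+\right].
\end{equation*}
The summands of $z_i$ are nonnegative and nonincreasing in $t$, and $z_0 = 0$. For $i \geq 1$,
\begin{equation*}
Q_i'(t) = \sum_{d \in D} \lambda(d) P\Big(\min_{v \in \calN(d)} \bX(t, v) \geq i - 1\Big) - \sum_{u \in S} \mu(u) P(\bX(t, u) \geq i).
\end{equation*}
Couple $\bX(t)$ and $X$ so that $\bX(t) \leq X$. If $X_{\min}(d) \geq i - 1 > \min_{\calN(d)} \bX(t, \cdot)$, then $X(v) \geq i - 1 > \bX(t, v)$ for some $v \in \calN(d)$. Subtracting \eqref{eq: total balance} and using \eqref{eq: class bounds}, we conclude that
\begin{equation*}
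Q_i'(t) \geq \mu_* z_i(t) - \Lambda z_{i - 1}(t).
\end{equation*}
Also, $Q_i(0) = 0$ and $Q_i(t) \leq \mu_0 |S| / [\mu_* (1 - \rho)]$ by \eqref{eq: crude decay}. By induction on $i$, there exist constants $L_i$, depending only on $\calC$ and $i$, such that $\int_0^\infty z_i(t) dt \leq L_i |S|$. Hence,
\begin{equation}
\label{eq: mixing}
z_i(T) \leq \frac{L_i |S|}{T} \quad \text{for all} \quad T > 0.
\end{equation}

Next fix $u$, and let $\bX'$ start empty and follow the same events as $\bX$, except for the arrivals at dispatchers outside the $R$-neighborhood of $u$. The first disagreement between $\bX$ and $\bX'$ at a server $v$ is caused by an arrival at some $d \in \calN(v)$. If $\dist(u, v) < R$, then $d$ is active in both processes, so some server in $\calN(d)$ disagreed earlier. Tracing back $R$ times, we see that $\bX(T, u) \neq \bX'(T, u)$ requires arrivals at dispatchers $d_1, \dots, d_R$ at times $T \geq t_1 > \dots > t_R$, where $u \in \calN(d_1)$ and consecutive dispatchers share a server. There are at most $\Delta^{2R}$ such sequences of dispatchers. For each of them, the mean number of suitable tuples of arrival times is at most $(\Delta \mu_0 T)^R / R!$. Thus,
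\begin{equation}
\label{eq: propagation}
P(\bX(T, u) \neq \bX'(T, u)) \leq \frac{(\Delta^3 \mu_0 T)^R}{R!}.
\end{equation}

For each $I \geq 1$, we have $m_1^R(u) \geq \sum_{i = 1}^I P(\bX'(T, u) \geq i)$. Combining \eqref{eq: crude decay}, \eqref{eq: mixing} and \eqref{eq: propagation},
\begin{equation*}
\frac{1}{|S|} \sum_{u \in S} \left[m_1(u) - m_1^R(u)\right] \leq \frac{\mu_0 \rho^{I + 1}}{\mu_* (1 - \rho)} + \sum_{i = 1}^I \frac{L_i}{T} + \frac{I (\Delta^3 \mu_0 T)^R}{R!}.
\end{equation*}
The right-hand side does not depend on the network, and it vanishes when $R$, $T$ and $I$ tend to infinity in this order.
\end{proof}

\begin{proof}[Proof of the claims in Examples \ref{ex: ring} and \ref{ex: tree-like}]
In the ring, a group of $m$ dispatchers has at least $\min\{n, m + k - 1\}$ neighbors, because adding $\{0, 1\}$ to a nonempty proper subset of $\mathbb{Z} / n \mathbb{Z}$ enlarges it. Thus, $\rho_G = \rho$ and
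\begin{equation*}
r(J) \leq \max\{\rho^n, r_m\}, \quad \text{where} \quad r_m := \left(\frac{m \rho}{m + k - 1}\right)^{m + k - 1}.
\end{equation*}
For large $n$, the value $r_m$ is attained by $\lfloor n / m \rfloor$ disjoint groups of consecutive dispatchers. It follows that $r^* = \max_m r_m$, which lies between $r_k \geq (\rho / 2)^{2k}$ and $\rho^k$.

In Example \ref{ex: tree-like}, counting edges gives $k |J| \leq \ell |\calN(J)|$, so $\rho_G \leq \rho$. For each $R$, all but $o(|S_n|)$ of the $R$-neighborhoods are trees, and these trees are isomorphic. This proves local homogeneity. Singletons show that $r^* \geq (\rho / \ell)^k$. If a group of $m$ dispatchers forms a tree together with its neighborhood, then it has $N = m (k - 1) + 1$ neighbors, and
\begin{equation*}
r(J) = \left(\frac{\rho}{\ell}\right)^N \left(1 + \frac{m - 1}{N}\right)^N \leq \left(\frac{\rho}{\ell}\right)^k \left(\frac{\e}{\ell^{k - 1}}\right)^{m - 1} \leq \left(\frac{\rho}{\ell}\right)^k
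\end{equation*}
because $\ell^{k - 1} \geq 3$. Now suppose that $r(J) \geq s > (\rho / \ell)^k$. Among the connected components of the subgraph induced by $J \cup \calN(J)$, the one with the largest load has load at least $\rho(J)$, and hence ratio at least $s$. This component is not a tree, so by \eqref{eq: size of bottlenecks} it contains a cycle of length at most $2 K_s$. Disjoint groups yield distinct cycles, and therefore $\nu_n(s) = o(|S_n|)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop: trees}]
A set of $m$ edges of a tree covers at least $m + 1$ vertices. Hence, $\rho_G \leq \rho$, and a group of size $m \geq 2$ satisfies
\begin{equation*}
r(J) \leq \left(\frac{m \rho}{m + 1}\right)^{m + 1} \leq \frac{\rho^3}{\e} \leq \frac{\rho^2}{4}.
\end{equation*}
Singletons have ratio $\rho^2 / 4$, so $r^* = \rho^2 / 4 = 25 / b^2$. The limit for fixed $n$ follows by applying Theorem \ref{the: exact} to a constant sequence, which has slow growth with $\zeta = 1$.

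Let $J_v$ be the set of edges in the subtree below the vertex $v$, and let the leaves have height zero. We claim that $P(X^{J_v}(v) \geq h) \geq 1 / 2$ if $v$ has height $h$. This is trivial for $h = 0$. Assume it for $h$ and let $v$ have height $h + 1$. Remove from $J_v$ the $b$ edges incident to $v$, call the resulting set $J'$, and couple the stationary vectors so that $X^{J'} \leq X^{J_v}$.

Let $N$ be the number of children $v'$ of $v$ with $X^{J'}(v') \geq h$. These events concern disjoint subnetworks and are independent, so $E[N] \geq b / 2$ and $\operatorname{Var}(N) \leq b / 4$. On the event $\Omega := \{X^{J_v}(v) \leq h\}$, each of the corresponding $N$ dispatchers selects $v$ with probability at least $1 / 2$. By \eqref{eq: server balance} with $i = 1$ and the Cauchy--Schwarz inequality,
\begin{equation*}
1 \geq P\left(X^{J_v}(v) \geq 1\right) \geq \frac{\rho}{2} E[N \mathbf{1}_\Omega] \geq \frac{\rho}{2} \bigg[\frac{b P(\Omega)}{2} - \frac{\sqrt{b}}{4}\bigg].
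\end{equation*}
Thus, $P(\Omega) \leq 4 / (b \rho) + 1 / (2 \sqrt{b}) \leq 1 / 2$, which proves the claim.

Since $X$ dominates $X^{J_v}$, each vertex of height at least $i$ has at least $i$ tasks with probability at least $1 / 2$. The fraction of such vertices tends to $b^{-i}$ as $n \to \infty$.
\end{proof}

\end{appendices}

\end{document}
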